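# The Limits of Convex Penalties in High-dimensional Negative Binomial Regression: A Cube-root Rate and the Optimality of the Elastic-net

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the smallest worst-case estimation error that a convex penalty can deliver in sparse negative binomial regression with bounded covariates, bounded linear predictors and a nearly orthogonal design. Known oracle inequalities give the squared error $s\log p/n$ when $s^2\log p/n$ is small. We show that the rate changes as soon as this ratio exceeds a constant. On exactly orthogonal designs, the best squared error is then of order $(s\log p/n)^{1/3}$. The lower bound covers every convex penalty chosen without reference to the design, and every permutation-invariant convex penalty, even one chosen by an oracle. The elastic-net attains this rate with a large ridge parameter, whereas the Lasso can be inconsistent for every tuning. We also find how the best error depends on the $\ell_1$ radius and on the restricted isometry constant. If the latter does not vanish, all of these penalties can be inconsistent at sparsity $\sqrt n$.

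## 1. Introduction

Negative binomial regression (NBR) is a standard model for overdispersed counts. The responses $Y_1,\dots,Y_n$ are independent and negative binomial, with means $\mu_i=\exp(X_i^T\beta^*)$ and variances $\mu_i+\mu_i^2/\theta$. The dispersion $\theta>0$ is known, the design $X=(X_1,\dots,X_n)^T\in\mathbb R^{n\times p}$ is fixed, and $\beta^*$ has at most $s$ nonzero entries. Up to a constant, the average negative log-likelihood is
$$
\ell_n(\beta)=\frac1n\sum_{i=1}^n l(X_i^T\beta,Y_i),\qquad l(\eta,y)=(\theta+y)\log(\theta+e^\eta)-y\eta .
$$

**Definition 1.** A *convex penalty* is a convex function $g:\mathbb R^p\to(-\infty,+\infty]$ that is finite somewhere. Its estimates are the minimizers of $\ell_n+g$. The *elastic-net* (Zou and Hastie, 2005) has $g(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$, and the *Lasso* is the case $\lambda_2=0$.

Write $\lambda=\sqrt{\log p/n}$. Zhang and Jia (2017) give oracle inequalities for the elastic-net in NBR. Their Theorem 1 requires $s\lambda$ to be smaller than a constant. Their Theorems 2 and 3 assume $\|\beta^*\|_1\le B$ and take $\lambda_2\lesssim\lambda_1/B$, so that on a well-conditioned design the ridge term affects only constants. This leaves two questions. Can the restriction on $s\lambda$ be removed? Can the ridge term, or some better convex penalty, improve the rate?

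The same restriction appears in van de Geer (2008), Bach (2010), van de Geer and Müller (2012) and Ostrovskii and Bach (2021), and for the elastic-net in Caner and Kock (2016). In related models it can be avoided by assuming a sub-Gaussian design (Negahban et al., 2012; Chinot, Lecué and Lerasle, 2020), or by confining the estimator to a bounded set (van de Geer and Müller, 2012). These results do not describe the unconstrained estimator on bounded designs when $s\lambda$ is large.

**Contributions:**

- Polynomial lower bounds for the Lasso and for separable penalties in least squares (Foygel and Srebro, 2011; Zhang, Wainwright and Jordan, 2017; Pathak and Ma, 2024) use ill-conditioned designs. Celentano and Montanari (2022) treat general convex penalties in the Gaussian linear model with $n\asymp p$. We prove a polynomial loss for general convex penalties on *exactly orthogonal* designs (Theorem 2). The loss begins when $s\lambda$ exceeds a constant.

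- We prove a matching upper bound for the elastic-net (Theorem 1). Hence no other penalty in this class improves on its worst-case rate. To our knowledge, neither half of the cube-root rate was known.

- The gains of the elastic-net in Bunea (2008) and Hebiri and van de Geer (2011) concern correlated covariates. We exhibit an orthogonal factorial design on which the elastic-net is consistent and no Lasso is (Theorem 3).

Section 2 gives the matching bounds and the least favorable design, and Section 3 gives their consequences. The main proofs are in Appendix S1 and the auxiliary lemmas are in Appendix S2.

## 2. Convex penalties in high-dimensional NBR

### 2.1 The model class

For $f,f'\in\mathbb R^n$, let $\langle f,f'\rangle_n=n^{-1}\sum_if_if_i'$, with norm $\|\cdot\|_n$. Fix $\theta>0$, $L\ge6$, $K\ge1$, $0<a\le1/2$ and $A\ge1$. All constants depend only on these five numbers, and $n$ is assumed to exceed such a constant. The letters $c,C$ denote positive constants that may change between lines. The remaining parameters may vary with $n$, subject to
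$$
n/8\le p\le n^A,\qquad 1\le s\le n^{1-a},\qquad B\ge1,\qquad 0\le\delta\le1/50 .
$$
Let $\mathcal C$ be the class of pairs $(X,\beta^*)$ that satisfy the following conditions.

- (C.1): $\max_{i,j}|x_{ij}|\le L$ and $\max_i|X_i^T\beta^*|\le K$.
- (C.2): $\big|\|Xb\|_n^2-\|b\|_2^2\big|\le\delta\|b\|_2^2$ for every $b$ with at most $2s$ nonzero entries.
- (C.3): The support $H$ of $\beta^*$ has at most $s$ elements, and $\|\beta^*\|_1\le B$.

The case $\delta=0$ means $X^TX/n=I_p$. Then $\|\hat\beta-\beta^*\|_2^2$ is also the squared prediction error $\|X(\hat\beta-\beta^*)\|_n^2$. The bound on $\|\beta^*\|_1$ is no restriction when $B\ge2K\sqrt s$.

Put $\varphi(\eta)=e^\eta/(\theta+e^\eta)$, $w(\eta)=\theta\varphi(\eta)$ and $h(u)=\min(u^2,|u|)$. The score of one observation is
$$
\psi(\eta,y)=\partial_\eta l(\eta,y)=(\theta+y)\varphi(\eta)-y .
$$
We write $\xi=\dot\ell_n(\beta^*)$.

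**Lemma 1.** There is a constant $c_0>0$ such that the following hold for $y\ge0$, $|\eta|\le K$ and $u\in\mathbb R$.

(a) $-y\le\psi(u,y)\le\theta$, and $|\psi(\eta+u,y)-\psi(\eta,y)|\le(\theta+y)\min(|u|,1)$.

(b) $u\{\psi(\eta+u,y)-\psi(\eta,y)\}\ge c_0h(u)$.

(c) $|\psi(\eta+u,y)-w(\eta)u|\le Cu^2+|y-e^\eta|$.

(d) On $\mathcal C$, the variables $\psi(X_i^T\beta^*,Y_i)$ have mean zero, variances $w(X_i^T\beta^*)$ and uniformly sub-exponential tails. For a constant $A_0$, we have $P(\|\xi\|_\infty\le A_0\lambda)\ge1-2/p$.

Lemma 1(b) and Lemma 2 in Appendix S2 show that every pair in $\mathcal C$ satisfies the Compatibility Factor and Stabil Conditions of Zhang and Jia (2017), for cone constants up to 4, with factors bounded away from zero.

### 2.2 Upper bounds for the elastic-net

The rate is described by
$$
M(\epsilon)=\min\{(B\epsilon)^{1/2},\,(s\epsilon^2)^{1/3}\},\qquad 
\Psi(\epsilon)=\min\{B^2\epsilon,\ \delta^2+M(\epsilon)\}.\tag{2.1}
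$$

**Theorem 1.** Let $(X,\beta^*)\in\mathcal C$ and $\lambda_1=4A_0\lambda$. With probability at least $1-2/p$, every elastic-net estimate $\hat\beta$ satisfies the following bounds.

(i) If $0\le\lambda_2\le\lambda_1/(8B)$, then $\|\hat\beta-\beta^*\|_2^2\le CB^2\lambda$. If also $s\lambda\le c$, then $\|\hat\beta-\beta^*\|_2^2\le Cs\lambda^2$.

(ii) If $\lambda_2=\frac{A_0}{6K}\min\{M(\lambda),\sqrt s\lambda/\delta\}$, where $1/0=\infty$, then
$$
\|\hat\beta-\beta^*\|_2^2\le C\{\delta^2+M(\lambda)\}.
$$

Thus a deterministic tuning attains the squared error $C\Psi(\lambda)$ throughout $\mathcal C$.

The bound $s\lambda^2$ in (i) is the familiar oracle inequality. Part (ii) uses a much larger ridge term, which supplies curvature where the likelihood grows only linearly. Its bias is controlled through the boundedness of $X\beta^*$, which acts like a source condition in Tikhonov regularization.

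### 2.3 A lower bound for convex penalties

When $p>n/2$, we assume in this subsection and the next that $\delta\ge C_0\sqrt s\lambda$, for a suitable absolute constant $C_0$. Random sign matrices satisfy (C.2) at this level. When $p\le n/2$, the value $\delta=0$ is allowed.

**Theorem 2.** There is a constant $C_1$ with the following property. Suppose that either

- (A) $\epsilon=\lambda$, $\ s\lambda\ge C_1$ and $\Psi(\lambda)\le n^{-a/4}$; or
- (B) $\epsilon=n^{-1/2}$ and $s\ge\sqrt n$.

Then both statements below hold.

(i) There is a pair in $\mathcal C$ for which, with probability at least $1-Cn^{-a/2}$,
$$
\|\hat\beta-\beta^*\|_2^2\ge c\,\Psi(\epsilon)\tag{2.2}
$$
simultaneously for all estimates $\hat\beta$ of all permutation-invariant convex penalties.

(ii) Let $g_Y$ be any convex penalty, which may depend on $Y$ and on the parameters of $\mathcal C$, but not on $X$. There is a pair in $\mathcal C$ for which, with probability at least $1/3$, all estimates of $g_Y$ satisfy (2.2).

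The condition $\Psi(\lambda)\le n^{-a/4}$ holds whenever $\delta\le n^{-a/4}$. In case (A), Theorems 1 and 2 match up to constants. In case (B), they match up to a factor $\sqrt{\log p}$ for every $\delta$.

Part (i) includes SLOPE, the $k$-support norm, bridge penalties with exponent at least one, and elastic-nets with higher-order terms. The penalty may be selected by cross-validation or with knowledge of $\beta^*$.

### 2.4 A least favorable design

The construction has two parameters: a small error level $\tau$, and a power of two $m\le s/2$. Let $N$ be the power of two in $(n/32,n/16]$ and put $\gamma=\sqrt{n/N}\in[4,\sqrt{32})$. Let $m'$ be the smallest power of two that is at least $\max(1,\tau^2m)$.

Take disjoint sets of columns $G,G',J$ of sizes $m,m',N$. Let $v=\mathbf 1_G/\sqrt m$ and $v'=\mathbf 1_{G'}/\sqrt{m'}$. The design has four kinds of rows, and all unspecified entries are zero.

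*Contrast rows.* Take the $m-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $m$. Multiply them by $\gamma$, place them in the columns $G$, and repeat each of them $N/m$ times. Use the same construction, on separate rows, for $G'$ and $m'$.

*Core rows.* Take disjoint sets of rows $S,R_+,R_-$ of sizes $N/m,N/2,N/2$, and define
$$
f_S=\gamma\sqrt m\,\mathbf 1_S,\qquad f_R=\gamma(\mathbf 1_{R_+}-\mathbf 1_{R_-}),\qquad 
f_W=-c_W\Big(\frac{\mathbf 1_{R_+}}{w(1)}+\frac{\mathbf 1_{R_-}}{w(-1)}\Big).
$$
Here $c_W>0$ is chosen so that all three vectors have unit norm $\|\cdot\|_n$. Since $w(1)>w(-1)$, the number $\rho=\langle f_W,f_R\rangle_n$ is positive. It depends only on $\theta$. Set $\kappa=0$ if $\tau\le\delta$, and $\kappa=\tau/\rho$ otherwise. Let
$$
f=\sqrt{1-\kappa^2}\,f_S+\kappa f_W,\qquad f'=(f_R-\tau f)/\nu,\qquad \nu=\|f_R-\tau f\|_n .
$$
On the core rows, $X$ equals $fv^T+f'v'^T$.

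*Noise rows.* Place $\gamma$ times a Hadamard matrix of order $N$ in the columns $J$.

*Remaining rows.* The unused rows and columns form a separate block that satisfies (C.2) and has entries bounded by 2.

The true vector is
$$
\beta^*=(\tau v+\nu v')/\gamma,\qquad\text{so that}\qquad X\beta^*=\mathbf 1_{R_+}-\mathbf 1_{R_-}.\tag{2.3}
$$
Write $\lambda_\tau=\sqrt{\log(1/\tau)/n}$.

**Proposition 1.** There are constants $\tau_0>0$ and $C_2\ge1$ with the following property. Suppose that $n^{-1}\le\tau\le\tau_0$,
$$
C_2/\lambda_\tau\le m\le\min\{s/2,\ B^2/\tau^2,\ n\tau^2\},\tag{2.4}
$$
and
$$
\tau\le\delta\quad\text{or}\quad m\lambda_\tau^2\ge C_2\tau^6.\tag{2.5}
$$
Then $(X,\beta^*)\in\mathcal C$. Moreover, on an event $\Omega$ of probability at least $1-Cn^{-a/2}$, the following holds for every convex penalty $g$. For at least two fifths of the $p\times p$ permutation matrices $\Pi$, the function $\ell_n(\beta)+g(\Pi\beta)$ has no minimizer with $\|\beta-\beta^*\|_2\le\tau/36$.

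**Remark 1.** The exponent can be understood as follows. Most of $Xv$ lies on the few rows $S$, where the score is bounded. The rest is proportional to the inverse Fisher weights, which cancels the leading linear term of the score. Within distance $\tau$ of $\beta^*$, the slope of $\ell_n$ along $v$ is therefore only $O(m^{-1/2}+\tau^3)$. A convex penalty that suppresses the noise must have slope of order $\sqrt m\lambda_\tau$ along $v$. Balancing the two slopes gives $\tau^2\asymp(m\lambda_\tau^2)^{1/3}$.

The vector $f_S$ is a version of the Dirac comb of Donoho and Stark (1989). The tension between noise and penalty slope is the theme of Bellec (2018) for least squares.

## 3. Applications of the matching bounds

### 3.1 The rate on orthogonal designs

Let $\delta=0$, $p\le n/2$ and $s\lambda\ge C_1$. By Theorems 1 and 2, the best worst-case squared error of the penalties in Theorem 2 has the following order, and the elastic-net attains it.

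| $\ell_1$ radius | Squared error |
|---|---|
| $1\le B\le\lambda^{-1/3}$ | $B^2\lambda$ |
| $\lambda^{-1/3}\le B\le(s^2\lambda)^{1/3}$ | $(B\lambda)^{1/2}$ |
| $B\ge(s^2\lambda)^{1/3}$, or no $\ell_1$ bound | $(s\log p/n)^{1/3}$ |

The last row also holds for $p\gg n$ with $\delta=C_0\sqrt s\lambda$.

### 3.2 Necessity of the sparsity condition

Without an $\ell_1$ bound, the squared error jumps from $O(\lambda)$ to order $\lambda^{1/3}$ as $s\lambda$ passes from a small constant to a large one. Thus the restriction in Theorem 1 of Zhang and Jia (2017) is necessary for its conclusion, up to a constant, under any tuning.

If $\delta>0$ is fixed, even consistency fails. Take $s=\lceil\sqrt n\rceil$, $B=n^{1/4}$ and $a<1/2$. Case (B) then bounds the squared error below by $c\delta^2$, although $s\log p/n\to0$.

These are limits of the penalties, and other estimators avoid them. The next fact is known in substance (van de Geer and Müller, 2012). It shows that Theorem 2(ii) cannot be extended to penalties that depend on $X$.

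**Proposition 2.** Let $(X,\beta^*)\in\mathcal C$, and let $\tilde\beta$ minimize $\ell_n(\beta)+4A_0\lambda\|\beta\|_1$ subject to $\|X\beta\|_\infty\le K$. Then $\|\tilde\beta-\beta^*\|_2^2\le C\min(s\lambda^2,B\lambda)$ with probability at least $1-2/p$.

### 3.3 The elastic-net versus the Lasso

**Theorem 3.** Let $n=p=2^k$, and let $X$ be the saturated two-level factorial design, that is, the Sylvester–Hadamard matrix. There is a $\beta^*$ with at most $\sqrt n$ nonzero entries and $\|X\beta^*\|_\infty\le1$ for which both statements below hold with probability at least $1-Cn^{-1/4}$.

(i) Every elastic-net estimate with $0\le\lambda_2\le n^{1/4}\lambda_1$ satisfies $\|\hat\beta-\beta^*\|_2\ge c$.

(ii) The estimate of Theorem 1(ii) satisfies $\|\hat\beta-\beta^*\|_2^2\le Cn^{-1/6}(\log n)^{1/3}$.

Part (i) covers the whole Lasso path and the range $\lambda_2\le\lambda_1/B$, which contains the tunings of Zhang and Jia (2017). In least squares, the elastic-net on an orthogonal design is only a rescaled Lasso. The separation here comes from the shape of the likelihood.

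## 4. Conclusions

Beyond sparsity $\sqrt{n/\log p}$, the usual oracle rate is out of reach of the convex penalties in Theorem 2. The elastic-net is rate-optimal among them, and its ridge term can make the difference between consistency and inconsistency.

Some questions remain. The bounds can differ by $\sqrt{\log p}$ when $\Psi(\lambda)$ is not polynomially small, and in that case we have assumed $s\ge\sqrt n$. The optimal ridge parameter uses $s$, $B$ and $\delta$, and we have not studied adaptation. The lower bound is a worst case over designs. It does not cover nonconvex penalties or coordinate weights computed from the design, as in the adaptive Lasso.

## Supplementary Material

## S1. Main proofs

### S1.1 Proofs of Theorem 1 and Proposition 2

Work on the event $\|\xi\|_\infty\le\lambda_1/4$. Put $\Delta=\hat\beta-\beta^*$, $t=\|\Delta\|_2$, $u=X\Delta$ and $\bar h=n^{-1}\sum_ih(u_i)$. Define
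$$
Q=\tfrac12\|\Delta\|_1+\|\beta^*\|_1-\|\hat\beta\|_1 .
$$
The triangle inequality gives
$$
Q\le\tfrac32\|\Delta_H\|_1-\tfrac12\|\Delta_{H^c}\|_1\le\tfrac32\sqrt s\,t,\qquad Q\le2B-\tfrac12\|\Delta\|_1.\tag{S1.1}
$$
Optimality implies $\langle\dot\ell_n(\hat\beta)+2\lambda_2\hat\beta,\Delta\rangle\le\lambda_1(\|\beta^*\|_1-\|\hat\beta\|_1)$. By Lemma 1(b),
$$
c_0\bar h+2\lambda_2t^2\le\lambda_1Q-\tfrac14\lambda_1\|\Delta\|_1+2\lambda_2|\langle\beta^*,\Delta\rangle|.\tag{S1.2}
$$

*Part (i).* The last term is at most $2\lambda_2B\|\Delta\|_1\le\lambda_1\|\Delta\|_1/4$. Hence $0\le c_0\bar h\le\lambda_1Q$, and (S1.1) yields $\|\Delta\|_1\le4\min(\sqrt s\,t,B)$. Lemma 2 now gives $\|u\|_n^2\ge(1-25\delta)t^2\ge t^2/2$. Since $u_i^2\le(1+\|u\|_\infty)h(u_i)$, we obtain
$$
t^2\le C(1+\|u\|_\infty)\,\lambda\min(\sqrt s\,t,B).\tag{S1.3}
$$
Using $\|u\|_\infty\le4LB$ gives $t^2\le CB^2\lambda$. Using $\|u\|_\infty\le4L\sqrt s\,t$ gives $t^2\le C\sqrt s\lambda t+Cs\lambda t^2$, which proves the second bound when $s\lambda$ is small.

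*Proposition 2.* Inequality (S1.2), with $\lambda_2=0$, also holds for $\tilde\beta$, because $\beta^*$ is feasible. So (S1.3) holds, now with $\|u\|_\infty\le2K$.

*Part (ii).* Conditions (C.1)–(C.3) imply $\|\beta^*\|_2+\|\beta^*\|_1/\sqrt s\le2\|\beta^*\|_2\le3K$. By Lemma 2,
$$
2\lambda_2|\langle\beta^*,\Delta\rangle|\le\frac{2K\lambda_2}{n}\sum_i|u_i|+6K\lambda_2\delta\Big(t+\frac{\|\Delta\|_1}{\sqrt s}\Big).
$$
The choice of $\lambda_2$ makes the coefficient of $\|\Delta\|_1$ at most $\lambda_1/4$.

For $0\le\alpha\le c_0/2$, considering $|x|\le1$ and $|x|>1$ separately shows that
$$
\alpha|x|\le\tfrac12c_0h(x)+\alpha^2/(2c_0).
$$
This applies with $\alpha=2K\lambda_2$, because $M(\lambda)\to0$. Substituting into (S1.2),
$$
2\lambda_2t^2\le\lambda_1\min(\tfrac32\sqrt s\,t,2B)+6K\lambda_2\delta t+2K^2\lambda_2^2/c_0 .
$$
Therefore
$$
t^2\le C\Big[\min\Big\{\frac{s\lambda^2}{\lambda_2^2},\frac{B\lambda}{\lambda_2}\Big\}+\delta^2+\lambda_2\Big].
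$$
If $M(\lambda)\le\sqrt s\lambda/\delta$, the minimum is at most $CM(\lambda)$, by (2.1). Otherwise its first entry is at most $C\delta^2$. In both cases $\lambda_2\le CM(\lambda)$. ∎

### S1.2 Proof of Proposition 1

The constants $C$ in this proof do not depend on $C_2$, or on $\tau_0$ once it is small.

**Step 1: The pair belongs to $\mathcal C$.** The first three kinds of rows use at most $4N\le n/4$ rows and $s+N\le p$ columns. Let $n'\ge3n/4$ be the number of remaining rows.

If $p\le n/2$, fill the last block with columns of the orthogonal discrete cosine matrix of order $n'$, multiplied by $\sqrt n$. If $p>n/2$, use entries $\pm\sqrt{n/n'}$. Independent random signs satisfy (C.2) with positive probability when $n'\ge C\delta^{-2}s\log p$ (Foucart and Rauhut, 2013, Theorem 9.2). This fixes $C_0$.

The Gram matrix $X^TX/n$ is block diagonal, and its block on $J$ is the identity. The contrast rows contribute $I-vv^T-v'v'^T$ on $G\cup G'$. Thus the block on $G\cup G'$ is
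$$
I+\langle f,f'\rangle_n(vv'^T+v'v^T),\qquad\langle f,f'\rangle_n=(\kappa\rho-\tau)/\nu .
$$
If $\kappa=\tau/\rho$, this block is the identity and $\nu=\sqrt{1-\tau^2}$. If $\kappa=0$, then $\nu=\sqrt{1+\tau^2}$, and the block is within $\tau\le\delta$ of the identity in operator norm. So (C.2) holds.

We have $\|f_W\|_\infty\le\sqrt2\gamma$ and $m'\ge\tau^2m$. The entries of the core rows are therefore at most $\gamma(1+C\tau)\le6$ in absolute value. Together with (2.3), this gives (C.1). Finally, $m+m'\le s$, and (2.4) gives $\tau\sqrt m\le B$ and $m'\le2B^2$. Hence $\|\beta^*\|_1=(\tau\sqrt m+\nu\sqrt{m'})/\gamma\le B$.

**Step 2: The event $\Omega$.** Let $\bar Y_1,\dots,\bar Y_{m-1}$ be the averages of the responses over the repetitions of the contrast rows of $G$. Let $\bar Y_S$ and $\bar Y_\pm$ be the averages over $S$ and $R_\pm$. Let $\Omega$ be the event that the conclusions of Lemma 3 hold for $J$ and that
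$$
\bar Y_S\le2,\qquad\max_k|\bar Y_k-1|\le\tfrac12,\qquad\sum_k(\bar Y_k-1)^2\le\frac{Cm^2}{N},\qquad|\bar Y_\pm-e^{\pm1}|\le m^{-1/2}.
$$
Lemma 3 applies because the noise rows form an orthogonal block with constant means. In particular, the scores in $J$ are uncorrelated and $\sigma_k^2=w(0)$.

Each $\bar Y_k$, and $\bar Y_S$, averages $N/m\ge n^a/16$ responses of mean one. By Bernstein's inequality, the first two conditions fail with probability at most $2m\exp(-cn^a)$. The variables $(N/m)(\bar Y_k-1)^2$ are independent, with bounded means and variances. By Chebyshev's inequality, the last two conditions fail with probability at most $C/m+Cm/n$. Since $\sqrt{n/\log n}\le m\le n^{1-a}$, we get $P(\Omega)\ge1-Cn^{-a/2}$.

From now on, fix $Y\in\Omega$.

**Step 3: The likelihood has a small slope along $v$.** We claim that
$$
|\langle\dot\ell_n(\beta),v\rangle|\le C(m^{-1/2}+\kappa\tau^2)\qquad\text{whenever }\|\beta-\beta^*\|_2\le\tau.\tag{S1.4}
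$$
The vector $X(\beta-\beta^*)$ takes constant values $u_S,u_+,u_-$ on $S,R_+,R_-$. Since $Xv=f$ and $\psi$ is affine in $y$,
$$
\langle\dot\ell_n(\beta),v\rangle=\frac{\sqrt{1-\kappa^2}}{\gamma\sqrt m}\psi(u_S,\bar Y_S)-\frac{\kappa c_W}{2\gamma^2}\sum_\pm\frac{\psi(\pm1+u_\pm,\bar Y_\pm)}{w(\pm1)} .
$$
The first term is $O(m^{-1/2})$ by Lemma 1(a).

Put $\alpha=\langle\beta-\beta^*,v\rangle$ and $\alpha'=\langle\beta-\beta^*,v'\rangle$. On $R_+\cup R_-$,
$$
X(\beta-\beta^*)=(\alpha'/\nu)f_R+\kappa(\alpha-\tau\alpha'/\nu)f_W .
$$
The vector $f_R$ takes opposite values on $R_+$ and $R_-$. Thus $|u_\pm|\le C\tau$ and $|u_++u_-|\le C\kappa\tau\le C\tau^2$. By Lemma 1(c), the sum over $\pm$ equals $u_++u_-+O(\tau^2+m^{-1/2})$. This proves (S1.4).

**Step 4: The contrast rows.** Write $\ell_n=\ell^c+\ell^r$, where $\ell^c$ is the contribution of the contrast rows of $G$. Both parts are convex. If $\eta_k(b)$ is the linear predictor of $b$ on the $k$th contrast row, then
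$$
\ell^c(b)=\frac1{\gamma^2m}\sum_kl(\eta_k(b),\bar Y_k),\qquad\frac1{\gamma^2m}\sum_k\eta_k(b)^2\le\|b_G\|_2^2 .
$$
The function $l(\cdot,\bar Y_k)$ is minimized at $\log\bar Y_k$ and has a bounded second derivative on $\Omega$. Also $|\log\bar Y_k|\le2|\bar Y_k-1|$. Consequently, for all $\beta$ and $b$,
$$
\langle\dot\ell^c(\beta),b-\beta\rangle\le\ell^c(b)-\inf\ell^c\le C\big(\|b_G\|_2^2+m/n\big).\tag{S1.5}
$$
The contrast rows are orthogonal to $v$, and all other rows are constant on $G$. Hence
$$
\dot\ell^r_G(\beta)=\langle\dot\ell_n(\beta),v\rangle\,v_G,\qquad\dot\ell^r_J(\beta)=\dot\ell_{n,J}(\beta).\tag{S1.6}
$$

**Step 5: Exchanging signal and noise coordinates.** Fix $g$. Call $\Pi$ *good* if $\ell_n(\beta)+g(\Pi\beta)$ has a minimizer within distance $\tau/36$ of $\beta^*$, and select one such minimizer $\beta^\Pi$. Suppose that more than three fifths of the permutations are good.

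Let $D$ be a uniformly random ordered $m$-tuple of distinct elements of the set $J^-$ in Lemma 3. This is possible because $|J^-|\ge n^{1-a/4}/64\ge m$. Call $D$ *typical for* $\beta$ if
$$
\|\beta_D\|_2^2+\|\dot\ell_{n,D}(\beta)-\xi_D\|_2^2\le m/n .
$$
By Lemma 3(ii) and Markov's inequality, this has probability at least $0.9$ for each fixed $\beta$ within distance $\tau$ of $\beta^*$.

Let $T$ be the permutation matrix that exchanges the $j$th element of $G$ with the $j$th element of $D$, for every $j$. Then $T^2=I$. Draw $\Pi$ uniformly and independently of $D$. The product $\Pi T$ is also uniform and independent of $D$. So each of the events
$$
\{\Pi\text{ good},\ D\text{ typical for }\beta^\Pi\},\qquad\{\Pi T\text{ good},\ D\text{ typical for }\beta^{\Pi T}\}
$$
has probability greater than $0.54$. Fix an outcome in their intersection, and write $\beta=\beta^\Pi$ and $\beta'=\beta^{\Pi T}$.

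The optimality conditions for these two minimizers give
$$
\langle\dot\ell_n(\beta),T\beta'-\beta\rangle\ge g(\Pi\beta)-g(\Pi T\beta'),\qquad
\langle\dot\ell_n(\beta'),T\beta-\beta'\rangle\ge g(\Pi T\beta')-g(\Pi\beta).
$$
Adding them eliminates $g$. Since $(T\beta')_G=\beta'_D$ and $(T\beta)_G=\beta_D$, (S1.5) bounds the contribution of $\ell^c$ to the sum by $Cm/n$. Convexity gives $\langle\dot\ell^r(\beta),\beta'-\beta\rangle+\langle\dot\ell^r(\beta'),\beta-\beta'\rangle\le0$. Therefore
$$
0\le Cm/n+\langle\dot\ell^r(\beta),(T-I)\beta'\rangle+\langle\dot\ell^r(\beta'),(T-I)\beta\rangle.\tag{S1.7}
$$

**Step 6: The contradiction.** The vector $(T-I)\beta'$ equals $d=\beta'_G-\beta'_D$ on $D$, equals $-d$ on $G$, and vanishes elsewhere. By (2.3),
$$
d=\frac{\tau}{\gamma\sqrt m}\mathbf 1+r,\qquad\|r\|_2\le\frac{\sqrt2\,\tau}{36},\qquad\|d\|_2\le\tau .
$$
By the definition of $J^-$, the entries of $\xi_D$ lie in $[-2\Lambda,-\Lambda]$, where $\Lambda=\frac12\sqrt{a\,w(0)}\,\lambda_\tau$. Since $\gamma<6$,
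$$
\langle\xi_D,d\rangle\le-\Lambda\sqrt m\,\tau\Big(\frac16-\frac{2\sqrt2}{36}\Big)\le-\frac{\Lambda\sqrt m\,\tau}{12}.
$$
Typicality, (S1.4) and (S1.6) now yield
$$
\langle\dot\ell^r(\beta),(T-I)\beta'\rangle\le-\frac{\Lambda\sqrt m\,\tau}{12}+C\tau\big(\sqrt{m/n}+m^{-1/2}+\kappa\tau^2\big).
$$
The same bound holds with $\beta$ and $\beta'$ exchanged. By (2.4), $m/n\le\tau\sqrt{m/n}$. Divide (S1.7) by $\tau\sqrt m\lambda_\tau$ and use (2.4) and (2.5):
$$
1\le C\Big(\frac1{\sqrt{\log(1/\tau)}}+\frac1{m\lambda_\tau}+\frac{\kappa\tau^2}{\sqrt m\lambda_\tau}\Big)\le C\Big(\frac1{\sqrt{\log(1/\tau_0)}}+\frac1{C_2}+\frac1{\rho\sqrt{C_2}}\Big).
$$
This is false when $\tau_0$ is small and $C_2$ is large. ∎

### S1.3 Proof of Theorem 2

Put $c_3=\sqrt{a/(8A)}$ and $C_1=4C_2/c_3$. Let $\tau^2=c_*\Psi(\epsilon)$, where $c_*$ is a small constant. Since $B\ge1$ and $s\epsilon\ge1$, we have $n^{-1/2}\le\epsilon\le\Psi(\epsilon)\le1$. In particular, $n^{-1}\le\tau\le\tau_0$.

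In both cases of the theorem,
$$
\lambda_\tau\ge c_3\epsilon,\qquad s\lambda_\tau\ge4C_2.\tag{S1.8}
$$
In case (A), this follows from $\log(1/\tau)\ge(a/8)\log n\ge c_3^2\log p$. In case (B), it follows from $\log(1/\tau)\ge\frac12\log(1/c_*)$.

Let $m$ be the largest power of two not exceeding $m_0=\min\{s/2,B^2/\tau^2,n\tau^2\}$. For (2.4), it suffices that $m_0\lambda_\tau\ge2C_2$. The first entry of $m_0$ is handled by (S1.8). For the other two,
$$
\frac{B^2\lambda_\tau}{\tau^2}\ge\frac{c_3}{c_*},\qquad n\tau^2\lambda_\tau=\sqrt n\,\tau^2\sqrt{\log(1/\tau)}\ge\tfrac12c_*\sqrt{\log n}.
$$
The last inequality uses $\tau^2\ge c_*n^{-1/2}$ and the monotonicity of $\tau^2\sqrt{\log(1/\tau)}$ for small $\tau$.

We next check (2.5). If $\delta^2\ge M(\epsilon)$, then $\tau^2\le2c_*\delta^2\le\delta^2$. Otherwise $\tau^2\le2c_*M(\epsilon)$, which gives
$$
s\epsilon^2\ge\frac{\tau^6}{(2c_*)^3},\qquad\frac{B^2}{\tau^2}\epsilon^2\ge\frac{\tau^6}{(2c_*)^4}.
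$$
Also $n\tau^2\lambda_\tau^2\ge\tau^2\ge\tau^6/c_*^2$. With (S1.8), these inequalities give $m_0\lambda_\tau^2\ge2C_2\tau^6$ for small $c_*$. So Proposition 1 applies.

If $g$ is permutation-invariant, then $\ell_n(\beta)+g(\Pi\beta)$ does not depend on $\Pi$. On $\Omega$ it therefore has no minimizer within $\tau/36$ of $\beta^*$. This proves (i).

For (ii), the pairs $(X\Pi^{-1},\Pi\beta^*)$ all belong to $\mathcal C$ and give $Y$ the same distribution. The estimates of $g_Y$ for such a pair are the images under $\Pi$ of the minimizers of $\ell_n(\beta)+g_Y(\Pi\beta)$. Averaged over $\Pi$, the probability that all estimates have error greater than $\tau/36$ is at least $\frac25P(\Omega)\ge\frac13$. Some $\Pi$ attains at least this average. ∎

### S1.4 Proof of Theorem 3

Let $q$ be the power of two in $(n^{1/4}/2,n^{1/4}]$ and put $m=q^2$. Index the rows by $x=(x_1,x_2,x_3)\in\mathbb F_q\times\mathbb F_q\times\mathbb F_2^{k'}$, where $2^{k'}=n/m$. The columns are the characters of this group. Let $H$ consist of the $m$ characters
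$$
\chi_j(x)=(-1)^{\operatorname{tr}(j_1x_1+j_2x_2)},\qquad j\in\mathbb F_q^2,
$$
where $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ is the trace.

We use the classical Maiorana–McFarland bent functions. Choose nonzero $\alpha_1,\alpha_2,\alpha_3\in\mathbb F_q$ with sum zero, and set
$$
\beta^*_j=-\frac1{3q}\sum_{i=1}^3(-1)^{\operatorname{tr}(\alpha_ij_1j_2)}\quad(j\in H),\qquad\beta^*_{H^c}=0 .
$$
Summing first over $j_1$ shows that $\sum_j(-1)^{\operatorname{tr}(\alpha j_1j_2)}\chi_j(x)=q(-1)^{\operatorname{tr}(x_1x_2/\alpha)}$ for $\alpha\ne0$. Hence $\|X\beta^*\|_\infty\le1$ and $\sum_{j}\beta_j^*=-1$.

The three signs in the definition of $\beta_j^*$ have product one, so $\beta^*_j\in\{-1/q,1/(3q)\}$ on $H$. Counting the two values by means of $\sum_j\beta_j^*=-1$ gives
$$
\sum_{j\in H}\operatorname{sign}\beta_j^*=m\Big(\frac12-\frac3{2q}\Big).
$$
The pair belongs to $\mathcal C$ with $s=\lfloor\sqrt n\rfloor$, $B=n^{1/4}$, $\delta=0$, $K=1$ and $a=1/2$. Theorem 1(ii) proves (ii).

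For (i), let $\tau\le1/50$ be a small constant. Suppose that an estimate with $\lambda_2\le n^{1/4}\lambda_1$ satisfies $\|\hat\beta-\beta^*\|_2\le\tau$. The KKT conditions are
$$
\dot\ell_n(\hat\beta)+\lambda_1z+2\lambda_2\hat\beta=0,\qquad z\in\partial\|\hat\beta\|_1 .
$$
Let $S=\{x:x_1=x_2=0\}$, so that $\sum_{j\in H}\chi_j=m\mathbf 1_S$. The $n/m\ge\sqrt n$ responses in $S$ have mean $1/e$. Thus $\bar Y_S\le1$ with probability at least $1-Cn^{-1/2}$. Summing the KKT conditions over $H$ and using $\psi(\cdot,y)\ge-y$, we get
$$
\lambda_1\sum_{j\in H}z_j+2\lambda_2\sum_{j\in H}\hat\beta_j\le\bar Y_S\le1 .
$$
At most $9m\tau^2$ coordinates in $H$ have $\operatorname{sign}\hat\beta_j\ne\operatorname{sign}\beta_j^*$. Also $\sum_{j\in H}\hat\beta_j\ge-1-q\tau$ and $\lambda_2\le2q\lambda_1$. The left side is therefore at least
$$
\lambda_1m\Big(\frac12-\frac3{2q}-18\tau^2-\frac4q-4\tau\Big)\ge\frac{\lambda_1m}4 .
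$$
It follows that $\lambda_1\le16/\sqrt n$.

The means depend only on $(x_1,x_2)$. Two coordinates of $\xi$ are therefore uncorrelated unless the product of their characters lies in $H$. So Lemma 3 applies with $J=H^c$. On its event, some $j\in J^-$ has $|\hat\beta_j|\le n^{-1/2}$ and $|\dot\ell_{n,j}(\hat\beta)-\xi_j|\le n^{-1/2}$. The KKT condition at this coordinate gives
$$
c\sqrt{\log(1/\tau)}-1\le\sqrt n\,|\dot\ell_{n,j}(\hat\beta)|\le\sqrt n\lambda_1+2\lambda_2\le32 .
$$
This is false for a sufficiently small constant $\tau$. The events used do not depend on the tuning, so (i) follows. ∎

## S2. Auxiliary lemmas

**Proof of Lemma 1.** Part (a) follows from $0<\varphi<1$ and $0<\varphi'\le1/4$. Part (b) holds with $c_0=\theta\min_{|x|\le K+1}\varphi'(x)$, because $\varphi$ is increasing. For (c), we have $|\partial_y\psi|\le1$, $\psi(\eta,e^\eta)=0$ and $(\theta+e^\eta)\varphi'(\eta)=w(\eta)$, and $\varphi''$ is bounded.

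For (d), write $\psi(\eta,Y)=\theta(e^\eta-Y)/(\theta+e^\eta)$, which gives the mean and variance. The function $Ee^{tY}=\{1+e^\eta(1-e^t)/\theta\}^{-\theta}$ is uniformly bounded for $|\eta|\le K$ and small $t>0$. Bernstein's inequality then gives $P(|\xi_j|>A_0\lambda)\le2p^{-2}$ for large $A_0$, and a union bound finishes the proof. ∎

The next lemma is a standard consequence of restricted isometry.

**Lemma 2.** Under (C.2), for all $b,b'\in\mathbb R^p$,
$$
|\langle Xb,Xb'\rangle_n-\langle b,b'\rangle|\le\delta\Big(\|b\|_2+\frac{\|b\|_1}{\sqrt s}\Big)\Big(\|b'\|_2+\frac{\|b'\|_1}{\sqrt s}\Big).
$$

*Proof.* Principal submatrices of $X^TX/n-I$ of order at most $2s$ have operator norm at most $\delta$. So the left side is at most $\delta\|b\|_2\|b'\|_2$ when both vectors are $s$-sparse.

Split a general $b$ into blocks $b^{(0)},b^{(1)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|b^{(k)}\|_2\le\|b^{(k-1)}\|_1/\sqrt s$ for $k\ge1$, and so $\sum_k\|b^{(k)}\|_2\le\|b\|_2+\|b\|_1/\sqrt s$. Split $b'$ in the same way and use bilinearity. ∎

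**Lemma 3.** Let $(X,\beta^*)\in\mathcal C$, and let $J\subset H^c$ be a set of at least $n/32$ columns of unit norm $\|\cdot\|_n$. Let $I$ be the set of rows on which some column in $J$ is nonzero. Assume that $n^{-1}\sum_{i\in I}(X_i^Tb)^2\le\|b\|_2^2$ for all $b$. Assume also that each $\xi_j$, $j\in J$, is correlated with at most $s$ of the $\xi_k$, $k\in J$.

For $n^{-1}\le\tau\le\tau_0$, with $\tau_0$ a small constant, put
$$
\sigma_k^2=n\operatorname{Var}\xi_k,\qquad x=\tfrac12\sqrt{a\log(1/\tau)},\qquad J^-=\{k\in J:-2x\le\sqrt n\,\xi_k/\sigma_k\le-x\}.
$$
Then $\sigma_k^2\ge w(-K)$, and with probability at least $1-Cn^{-a/2}$:

(i) $|J^-|\ge n\tau^{a/4}/64$;

(ii) every $\beta$ with $\|\beta-\beta^*\|_2\le\tau$ satisfies
$$
\frac1{|J^-|}\sum_{k\in J^-}\big\{\beta_k^2+(\dot\ell_{n,k}(\beta)-\xi_k)^2\big\}\le\frac1{10n}.
$$

*Proof.* The bound on $\sigma_k^2$ follows from Lemma 1(d). We use the following theorem of Bentkus (2005). Let $Z_i$ be independent centered vectors in $\mathbb R^d$ whose sum has identity covariance. On every convex set, the law of the sum differs from the standard normal law by at most $Cd^{1/4}\sum_iE\|Z_i\|_2^3$.

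For one normalized score, or for two uncorrelated ones, this error is $O(n^{-1/2})$, by (C.1) and Lemma 1(d). Let $\Phi$ be the standard normal distribution function and put $\pi_0=\Phi(-x)-\Phi(-2x)$. For small $\tau_0$,
$$
\pi_0\ge e^{-x^2}=\tau^{a/4}\ge n^{-a/4}.
$$
We have $P(k\in J^-)=\pi_0+O(n^{-1/2})$. For uncorrelated pairs, $P(j,k\in J^-)=\pi_0^2+O(n^{-1/2})$. Thus
$$
E|J^-|\ge\tfrac34|J|\pi_0,\qquad\operatorname{Var}|J^-|\le|J|s+C|J|^2n^{-1/2}\le C|J|^2n^{-a}.
$$
Chebyshev's inequality gives $P(|J^-|<|J|\pi_0/2)\le Cn^{-a/2}$, which proves (i).

With probability at least $1-C/n$, we have $n^{-1}\sum_i(\theta+Y_i)^4\le C$. Let $u=X(\beta-\beta^*)$. The operator norm assumption, Lemma 1(a) and the Cauchy–Schwarz inequality give
$$
\|\dot\ell_{n,J}(\beta)-\xi_J\|_2^2\le\frac1n\sum_{i\in I}(\theta+Y_i)^2\min(u_i^2,1)\le C\Big(\frac1n\sum_{i\in I}u_i^2\Big)^{1/2}\le C\tau .
$$
Also $\|\beta_J\|_2^2\le\tau^2$. By (i), the average in (ii) is at most $C\tau^{1-a/4}/n$, which is below $1/(10n)$ for small $\tau_0$. ∎
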